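# LEAP: The Price of an Unknown Meeting Time in Multi-Step Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step off-policy estimators pay for the mismatch between behavior and target *actions*, even when the two *state* processes are close. That closeness is described by the rate $d$ at which coupled chains separate and the rate $\rho$ at which they meet. We determine what is achievable when neither rate is known, from one trajectory, on arbitrarily large state spaces, and without a function class. Write the sample complexity as $\epsilon^{-\alpha}$ and set $\mu=d/\rho$. For slowly mixing chains, apart from a common logarithmic factor, the optimal exponent $\alpha$ has order $\mu$ if either rate is known, $\mu^2$ if neither is known, and $e^{\Theta(\sqrt\mu)}$ if, in addition, the estimator is linear in the rewards. The last class contains all importance weights, traces, and stopping rules built from policy ratios. We propose **LEAP** (Lag-wise Extrapolation by Admissible Polynomials), which attains the $\mu^2$ exponent without a transition model or mixing-time estimate. More generally, we characterize, up to universal constants, all rate profiles that a single estimator can attain.

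## 1 Introduction

A multi-step off-policy method must decide how many steps to correct. Too few corrections leave bias, while too many inflate variance [1, 2]. Han et al. [3] propose to base this decision on a coupling of the behavior and target state processes. Their coupling is governed by a kernel distance $d$ and a meeting rate $\rho$, and $d$ can be far smaller than the distance between the action distributions. To avoid needing a transition model or a mixing-time estimate, their method MINT replaces the coupling by a stopping rule based on policy ratios. They point out that guarantees for the coupling do not transfer to this surrogate.

Statistical analyses leave the same gap. Hu and Wager [4] find the minimax rate under action-level overlap, whose exponent grows linearly with the mixing time. Estimators that exploit a small $d$ use expansions of fixed order and retain a bias [5, 6]. This leads to the following question:

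<p align="center"><i>How much of the state-level advantage is available to a method that knows neither how fast the chains separate nor how fast they meet?</i></p>

We answer it with matching upper and lower bounds. Our estimator, **LEAP**, writes the value as a sum over lags. Each lag contributes the value at $1$ of a polynomial that the data reveal near $0$. LEAP extrapolates each polynomial using the simplest pair $(d,\rho)$ that fits it.

**Contributions.** We establish (i) a pairwise condition that characterizes the simultaneously attainable rates (Theorem 4.1); (ii) the three exponents in Table 1, which show that ignorance of both rates squares the dependence on $d/\rho$ and that weighting schemes cannot approach this limit (Theorem 4.2); and (iii) an incompatibility between action-level optimality and state-level gains (Corollary 4.3).

**Table 1. Optimal exponents $\alpha$ in $n=\epsilon^{-\alpha}$.** Here $\pi/\beta\le C$, $\mu=d/\rho\ge1$, and $\rho$ is small. Theorem 4.2 gives the precise statements.

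| Setting | Order of $\alpha$ |
|---|---|
| Action-level overlap only [4] | $(\log C)/\rho$ |
| Nearby chains, $d$ or $\rho$ known | $\mu\log(C/\rho)$ |
| Nearby chains, neither known | $\mu^2\log(C/\rho)$ |
| Nearby chains, neither known, linear estimators | $e^{\Theta(\sqrt\mu)}\log(C/\rho)$ |

## 2 Preliminaries

We consider a Markov decision process with finite state and action spaces of arbitrary size and random rewards in $[-1,1]$. The behavior policy $\beta$ and target policy $\pi$ are known and satisfy $\pi(a\mid s)\le C\beta(a\mid s)$, where $C\ge2$ is fixed. They induce unknown state kernels $P^\beta$ and $P^\pi$. Let $r^\pi(s)$ be the mean reward at $s$ under $\pi$.

We observe one behavior trajectory $(s_t,a_t,r_t)_{0\le t<n}$ from an arbitrary initial distribution. The goal is to estimate the stationary mean reward $J$ of $\pi$. This includes discounted evaluation: if the process restarts with probability $1-\gamma$ at each step, then $J$ is the normalized discounted return.

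### 2.1 Nearby Chains and the Sample Exponent

**Definition 2.1 (Nearby chains [3, 7]).** A *rate pair* is a pair $(d,\rho)$ with $0<\rho\le d\le1$ and $\rho\le\frac12$. The class $\mathcal M(d,\rho)$ consists of all instances such that
$$
\mathrm{TV}\big(P^\beta(s,\cdot),P^\pi(s,\cdot)\big)\le d,\qquad
\mathrm{TV}\big(P^{\sigma}(s,\cdot),P^{\sigma'}(s',\cdot)\big)\le1-\rho
$$
for all states $s,s'$ and all $\sigma,\sigma'\in\{\beta,\pi\}$. We write $\mu=d/\rho$ and $\ell=\log(C/d)$.

Under maximal coupling, chains that agree separate with probability at most $d$, and chains that disagree meet with probability at least $\rho$. Thus $\mu$ bounds the long-run odds of disagreement.

**Definition 2.2 (Sample exponent).** For an estimator $\hat J=(\hat J_n)$ and a class $\mathcal M$,
$$
\alpha(\hat J,\mathcal M):=\inf\Big\{\alpha>0:\ \sup_{\mathcal M}\big(\mathbb E(\hat J_n-J)^2\big)^{1/2}=O(n^{-1/\alpha})\Big\}.
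$$
The estimator is *linear* if $\hat J_n=W+\sum_tW_tr_t$, where the real coefficients may depend on all states, all actions, and independent randomness, but not on rewards.

Ordinary, clipped, and self-normalized importance sampling are linear. So are tabular and linear-feature TD methods whose traces and step sizes do not depend on rewards. This includes Retrace and MINT for fixed policies.

### 2.2 Mixing Time and Action-Level Rates

The class $\mathcal M(1,\rho)$ places no restriction on the kernel distance. In the corresponding partially observed model, Hu and Wager [4] show that the minimax exponent is $2+\log C/\log\frac1{1-\rho}$, which has order $(\log C)/\rho$. They tune the window length by Lepski's method [8], which relies on nested classes. The two-parameter family $\mathcal M(d,\rho)$ is not nested, and this changes the answer.

## 3 The LEAP Estimator

Let $\nu$ be the stationary law of $P^\beta$, and put $\Delta=P^\pi-P^\beta$ and $P_\theta=P^\beta+\theta\Delta$.

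**Definition 3.1 (Lag polynomials and admissibility).** Set $J_0=\nu P^\pi r^\pi$ and $F_T(\theta)=\nu\Delta P_\theta^Tr^\pi$ for $T\ge1$. A real polynomial $F=\sum_{j\le T}f_j\theta^j$ is *$(d,\rho)$-admissible at lag $T$* if
$$
\max_{[0,1]}|F|\le2e^{-\rho T}\qquad\text{and}\qquad |f_j|\le2\,(2dT)^j/j!\quad\text{for all }j.
$$

Fast meeting makes a lag polynomial small. Slow separation makes it smooth.

### 3.1 Estimation Near the Behavior Policy

Write $N=\log n$ and $\xi_t=\pi(a_t\mid s_t)/\beta(a_t\mid s_t)-1$, and let $\tilde r_t=(1+\xi_t)r_t$. Let $\hat J_0$ be the average of $(1+\xi_t)\tilde r_{t+1}$ over $t<\lfloor n/2\rfloor$. Let $\hat F_T(\theta)$ be the average over the same times of
$$
Z_t(\theta)=\xi_t\prod_{i=1}^T(1+\theta\xi_{t+i})\;\tilde r_{t+T+1}.
$$
Finally, set $u_T=\frac14\sqrt{N/(CT)}$.

**Lemma 3.2 (Decomposition, admissibility, and sampling error).** On $\mathcal M(d,\rho)$:

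**(i)** $J=J_0+\sum_{T\ge1}F_T(1)$.

**(ii)** $F_T$ is $(d,\rho)$-admissible at lag $T$.

**(iii)** Let $\mathrm{Err}=\max_{T\le N^2}\max_{|\theta|\le u_T}|\hat F_T(\theta)-F_T(\theta)|$, with $\theta$ complex. Then $\mathbb E\,\mathrm{Err}^2=O(N^4n^{-3/4})$ and $\mathbb E(\hat J_0-J_0)^2=O(1/n)$. The implied constants depend only on $C$ and $\rho$.

The proof is in Appendix B.1.

### 3.2 Extrapolation to the Target Policy

LEAP takes an enumerated set $\mathcal P$ of rate pairs and a *profile* $\Gamma:\mathcal P\to(0,\infty)$ that ranks them. The default is the set of dyadic pairs with $\Gamma=56\mu^2\ell$. It uses no information about the dynamics.

**Algorithm 1 (LEAP).**

1. For each $1\le T\le N^2$, call a pair *feasible* if some polynomial admissible for it at lag $T$ is within $n^{-1/4}$ of $\hat F_T$ on $[0,u_T]$.
2. Among the first $n$ pairs of $\mathcal P$, select a feasible pair with the smallest $\Gamma$. Let $\tilde F_T$ be a corresponding polynomial, say one maximizing $\tilde F_T(1)$. If no pair is feasible, set $\tilde F_T=0$.
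3. Return $\hat J_0+\sum_{T\le N^2}\tilde F_T(1)$, clipped to $[-1,1]$.

The estimator reads only policy ratios and rewards, so its guarantees also hold when the states are hidden.

## 4 Theoretical Analysis

For two rate pairs, possibly equal and ordered so that $d_1\ge d_2$, define
$$
\Phi_b:=\max\Big\{\mu_1\ell_1,\ \ \mu_2\ell_2,\ \ \frac{d_1}{\rho_2}\,\ell_1\,e^{-b\rho_1/d_2}\Big\}.\tag{1}
$$
Below, $c$ and $c'$ are positive universal constants.

**Theorem 4.1 (Attainable rate profiles).**

**(i) Necessity.** For every estimator and every two rate pairs,
$$
\max_{i=1,2}\ \alpha\big(\hat J,\mathcal M(d_i,\rho_i)\big)\ \ge\ c\,\Phi_{20}.
$$

**(ii) Sufficiency.** Suppose $\max_{i=1,2}\Gamma(d_i,\rho_i)\ge\Phi_{1/150}$ for every two pairs in $\mathcal P$. Then
$$
\alpha\big(\mathrm{LEAP},\mathcal M(d,\rho)\big)\le6400\,\Gamma(d,\rho)\qquad\text{for every }(d,\rho)\in\mathcal P.
$$

To interpret (1), associate with each class the interval $[\rho,d]$. Apart from the logarithm, its exponent is the ratio of the endpoints. If two intervals overlap, handling both classes is as hard as handling the class whose interval is their union. If they are far apart, the third term is negligible and there is no conflict. By part (ii), three or more classes create no further obstruction.

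The proofs are in Appendices B.2–B.4.

For $\mu\ge1$ and $\rho_0>0$, let $\mathcal U(\mu,\rho_0)$ be the union of the classes $\mathcal M(d,\rho)$ with $d/\rho\le\mu$ and $\rho\ge\rho_0$. On this union the odds of disagreement are bounded, but the time scale is unknown. Write $\ell_0=\log(C/\rho_0)$.

**Theorem 4.2 (The price of an unknown meeting time).**

**(i) One rate known.** Every estimator has exponent at least $\mu\ell/10$ on $\mathcal M(d,\rho)$. An estimator given only $d$, or only $\rho$, attains $c'\mu\ell$.

**(ii) Neither rate known.** Default LEAP has exponent at most $c'\mu^2\ell$ on every class $\mathcal M(d,\rho)$. For $\rho_0\le\mu^{-6}/2$,
$$
c\,\mu^2\ell_0\ \le\ \inf_{\hat J}\alpha\big(\hat J,\mathcal U(\mu,\rho_0)\big)\ \le\ \alpha\big(\mathrm{LEAP},\mathcal U(\mu,\rho_0)\big)\ \le\ c'\mu^2\ell_0 .
$$

**(iii) Linear estimators.** If, in addition, $\ell_0\sqrt{\rho_0}\le e^{-\sqrt\mu}$, then
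$$
c\,e^{0.4\sqrt\mu}\,\ell_0\ \le\ \inf_{\hat J\text{ linear}}\alpha\big(\hat J,\mathcal U(\mu,\rho_0)\big)\ \le\ 8\,e^{64\sqrt\mu}\,\ell_0 .
$$

For fixed $\mu$, LEAP therefore reduces the exponent's dependence on the mixing time from linear to logarithmic. Part (iii) shows that approaching the optimal dependence on $\mu$ requires choosing the correction from the observed rewards. Some smallness condition on $\rho_0$ is necessary in (ii) and (iii), because the action-level exponent of order $(\log C)/\rho_0$ is always attainable.

It is natural to hope for an estimator that keeps the action-level guarantee at every mixing time and improves when the chains are close. This is impossible once $d/\rho$ is large.

**Corollary 4.3 (Action-level optimality excludes state-level gains).** Suppose $\alpha(\hat J,\mathcal M(1,\rho))\le B(\log C)/\rho$ for all $\rho\le\frac12$. Then every rate pair with $d\le\frac12$ and $d/\rho\ge c'B$ satisfies
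$$
\alpha\big(\hat J,\mathcal M(d,\rho)\big)\ge c\,(\log C)/\rho .
$$

These results are proved in Appendices B.5–B.7.

**Scope.** The results concern fixed policies and exponents as $n\to\infty$. The constants are not optimized, and the two halves of Theorem 4.1 also differ in the constant $b$. The lower bounds use state spaces of size polynomial in $n$. They do not restrict methods that assume a small state space or a correct function class.

## 5 Related Work

Retrace [2] and MINT [3] control multi-step backups through policy ratios and are analyzed by contraction. The nearby-chain conditions originate in perturbation theory for Markov chains [7]. The closest statistical result is that of Hu and Wager [4], who ask whether further structure in the hidden states permits faster rates. Farias et al. [5] expand the value in powers of the kernel difference, and Tang et al. [9] develop expansions in products of centered policy ratios. Our lag polynomials organize these same terms by lag. Johari et al. [6] analyze a truncated first-order estimator and select its window heuristically. To our knowledge, the cost of adapting jointly to kernel distance and mixing time has not previously been determined.

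For Gaussian models, Cai and Low [10, 11] show that estimation over unions of convex classes is governed by pairwise moduli of continuity, and that linear estimators can be suboptimal there. Our argument follows that principle; the main work is to evaluate the pairwise problem for Markov chains. The linear upper bound uses the classical method of analytic continuation by conformal maps, whose conditioning is discussed in [12]. Concealing a latent chain behind many observations is a standard lower-bound device [13].

## 6 Conclusion

Closeness of the state processes can be exploited without a transition model or a mixing-time estimate. The unavoidable cost is one additional factor of $d/\rho$ in the sample exponent, and knowledge of either rate removes it. Weights determined by states and actions alone pay a stretched-exponential factor. Sharp constants and a practical version of the reward-dependent selection step remain open.

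## A Notation and Background

In the appendices, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $C$ and the class parameters fixed.

### A.1 Oscillation Bounds

For a complex function $f$ on the states, let $\mathrm{osc}(f)=\max_{s,s'}|f(s)-f(s')|$. On $\mathcal M(d,\rho)$, maximal coupling and convexity give
$$
\mathrm{osc}(P_\theta f)\le(1-\rho)\,\mathrm{osc}(f)\quad(0\le\theta\le1),\qquad
\|\Delta f\|_\infty\le d\,\mathrm{osc}(f)\le2d\|f\|_\infty.\tag{2}
$$

### A.2 Polynomial Extrapolation

**Lemma A.1.** Let $G=\sum_jg_j\theta^j$ be a real polynomial with $|g_j|\le B\tau^j/j!$ and $|G|\le\delta$ on $[0,u]$, where $\tau,u>0$. For $v>0$ and any real $\kappa\ge e^2\tau v$,
$$
\max_{[0,v]}|G|\le\delta\,\big(6\max\{1,v/u\}\big)^\kappa+B\,(e^2\tau v/\kappa)^\kappa .
$$

*Proof.* Put $k=\lceil\kappa\rceil$ and $u'=\min(u,v)$. Interpolate $G$ at the nodes $iu'/k$, $1\le i\le k$. On $[0,v]$, the absolute values of the Lagrange basis polynomials sum to at most
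$$
\frac{(2vk/u')^{k-1}}{(k-1)!}\le(2ev/u')^{k-1}\le(6v/u')^\kappa.
$$
Also $|G^{(k)}|\le B\tau^ke^{\tau v}$ there. The interpolation remainder is thus at most $Be^{\tau v}(\tau v)^k/k!\le B(e^2\tau v/k)^k\le B(e^2\tau v/\kappa)^\kappa$. ∎

### A.3 Polar Forms and Chebyshev Polynomials

For a real polynomial $p=\sum_ip_i\theta^i$ of degree at most $m$, define
$$
p^{[m]}(y_1,\dots,y_m)=\sum_ip_i\,\frac{e_i(y)}{\binom mi},\qquad
\|p\|_m=\max_{y\in\{\pm1\}^m}|p^{[m]}(y)|,
$$
where $e_i$ is the elementary symmetric polynomial. We use three immediate facts.

- Every symmetric function on $\{\pm1\}^m$ equals $p^{[m]}$ for some $p$.
- Since $p^{[m]}$ is affine in each variable, $|p^{[m]}|\le\|p\|_m$ on $[-1,1]^m$.
- Averaging $p^{[m]}$ over all $m$-subsets of $T\ge m$ variables gives $p^{[T]}$.

Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$. On the ellipse $E_\zeta=\{\theta:|1+\theta|+|1-\theta|\le2\cosh\zeta\}$, whose semiminor axis is $\sinh\zeta$, we have $|\mathrm{Ch}_j|\le e^{j\zeta}$. A function analytic and bounded by $1$ on $E_\zeta$ has Chebyshev coefficients $|c_j|\le2e^{-j\zeta}$ [14, Theorem 8.1].

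**Lemma A.2.** For $m\ge1$ and $j\le m$, $\|\mathrm{Ch}_j\|_m\le(m+1)e^{j^2/m}$.

*Proof.* Let $b_l$ be the value of $\mathrm{Ch}_j^{[m]}$ at a sign vector with $l$ positive coordinates. Averaging over independent signs of mean $\theta=(z-1)/(z+1)$ gives the polynomial identity
$$
\sum_lb_l\binom mlz^l=(1+z)^m\,\mathrm{Ch}_j(\theta).
$$
For complex $z\ne-1$, the point $\theta$ lies in $E_\zeta$ with $\cosh\zeta=(1+|z|)/|1+z|$. For $s=j/m$,
$$
s\zeta-\log\cosh\zeta\le\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+s}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le s^2.
$$
Both sides of the identity are therefore at most $e^{j^2/m}(1+|z|)^m$ in modulus. For $0<l<m$, Cauchy's estimate at radius $l/(m-l)$ gives $|b_l|\Pr(\mathrm{Bin}(m,l/m)=l)\le e^{j^2/m}$. This probability is at least $1/(m+1)$, because $l$ is a mode. Finally, $|b_0|=|b_m|=1$. ∎

## B Proofs

### B.1 Proof of Lemma 3.2

**Decomposition and admissibility.** Since $\nu P^\beta=\nu$, we have $F_T(1)=\nu(P^\pi)^{T+1}r^\pi-\nu(P^\pi)^Tr^\pi$. Summing proves (i). By (2), $|F_T|\le2(1-\rho)^T$ on $[0,1]$. The coefficient of $\theta^j$ is a sum of $\binom Tj$ terms, each at most $(2d)^{j+1}$ in absolute value. This proves (ii).

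**Sampling error.** Let $\mathcal H_t$ be the history up to and including $s_t$. Fix $|\theta|=2u_T$. Successive conditioning gives $\mathbb E[Z_t\mid\mathcal H_t]=h(s_t)$, where $h=\Delta P_\theta^Tr^\pi$. Since $\mathbb E[\xi_t\mid\mathcal H_t]=0$ and $\mathbb E[\xi_t^2\mid\mathcal H_t]\le C$,
$$
\mathbb E[|Z_t|^2\mid\mathcal H_t]\le C^3(1+C|\theta|^2)^T\le V:=C^3n^{1/4}.
$$
Hence $|h|\le\sqrt V$, and $Y_t=Z_t-\nu h$ has $L^2$ norm at most $2\sqrt V$. The variable $Y_t$ is $\mathcal H_{t+T+2}$-measurable. For $i\ge0$, (2) gives
$$
\big|\mathbb E[Y_{t+T+2+i}\mid\mathcal H_{t+T+2}]\big|\le2\sqrt V(1-\rho)^i.
$$
Summing the cross terms yields $\mathbb E|\hat F_T(\theta)-F_T(\theta)|^2\le8V(T+2+1/\rho)/\lfloor n/2\rfloor$.

By Cauchy's formula, the maximum modulus of a polynomial on $|\theta|\le u_T$ is at most twice its root mean square on $|\theta|=2u_T$. Summing over $T\le N^2$ bounds $\mathbb E\,\mathrm{Err}^2$ as claimed. The same cross-term calculation applies to $\hat J_0$, whose summands are bounded. ∎

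### B.2 Proof of Theorem 4.1(ii)

**Lemma B.1 (Two-class stability).** Let $G_i$ be $(d_i,\rho_i)$-admissible at lag $T$, with $d_1\ge d_2$. If $|G_1-G_2|\le2n^{-1/4}$ on $[0,u_T]$, then
$$
|G_1(1)-G_2(1)|\le12\exp\Big(-\frac{N}{6400\,\Phi_{1/150}}\Big).
$$

*Proof.* Set $K_i=N/(32\ell_i)$, so that $K_2\le K_1\le N/8$. Set $A=\max\{1,50d_1T/K_1\}$.

**Extending the agreement.** Apply Lemma A.1 to $G_1-G_2$ with $B=4$, $\tau=2d_1T$, $u=u_T$, $v=A^{-2}$, and $\kappa=K_1$. Since $T\le AK_1/(50d_1)$,
$$
e^2\tau v/K_1\le1/(3A),\qquad(v/u_T)^2\le C/d_1 .
$$
Also $(6\sqrt{C/d_1})^{K_1}\le e^{4\ell_1K_1}=n^{1/8}$. Therefore
$$
|G_1-G_2|\le2n^{-1/8}+4(3A)^{-K_1}\quad\text{on }[0,A^{-2}].\tag{3}
$$
If $A=1$, the right side is at most $6e^{-K_1}$ and the claim follows.

Suppose now that $A>1$. Then $\rho_1T=AK_1/(50\mu_1)$, so $|G_1(1)|\le2e^{-K_1/(50\mu_1)}$. It remains to bound $G_2(1)$. Put
$$
\kappa_0=\min\{K_1/(200\mu_1),\,K_2/4\},\qquad\kappa=\max\{\kappa_0,\,50d_2T\}.
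$$

**Case 1: $\kappa>K_2/4$.** Then $\kappa=50d_2T$, so $|G_2(1)|\le2e^{-\rho_2T}\le2e^{-K_2/(200\mu_2)}$.

**Case 2: $3\kappa\log(3A)>\rho_1T$.** Since $\log(3A)\le1.1A$, we have $3\kappa_0\log(3A)<\rho_1T$. Thus $\kappa=50d_2T$, and $3A>e^{\rho_1/(150d_2)}$. Consequently $|G_2(1)|\le2e^{-\rho_2T}$ with
$$
\rho_2T=\frac{AK_1\rho_2}{50d_1}\ge\frac{K_1\rho_2}{150d_1}\,e^{\rho_1/(150d_2)}.
$$

**Case 3: neither condition holds.** Then $A\le d_1\kappa/(d_2K_1)\le1/(4d_2)$, so $\log(3A)\le\ell_2$. Each of $n^{-1/8}$, $(3A)^{-K_1}$, and $e^{-\rho_1T}$ is therefore at most $(3A)^{-3\kappa}$. By (3) and the admissibility of $G_1$, we get $|G_2|\le8(3A)^{-3\kappa}$ on $[0,A^{-2}]$. Apply Lemma A.1 to $G_2$ with $B=2$, $\tau=2d_2T$, $u=A^{-2}$, and $v=1$:
$$
|G_2(1)|\le8(3A)^{-3\kappa}(6A^2)^\kappa+2\cdot3^{-\kappa}\le10e^{-\kappa_0}.
$$

In every case the decay rate is at least $N/(6400\,\Phi_{1/150})$. ∎

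To prove the theorem, fix $(d,\rho)\in\mathcal P$ and take $n$ large enough that this pair is among the first $n$. On the event $\mathrm{Err}\le n^{-1/4}$, it is feasible at every lag. The selected pair then has no larger profile, so the two pairs satisfy $\Phi_{1/150}\le\Gamma(d,\rho)$. Lemma B.1 gives
$$
|\tilde F_T(1)-F_T(1)|\le12\,n^{-1/(6400\,\Gamma(d,\rho))}\qquad(T\le N^2).
$$
The omitted lags contribute $O(e^{-\rho N^2})$. By Lemma 3.2 and Markov's inequality, the complementary event has probability $O(N^4n^{-1/4})$. After clipping, it contributes $O(N^2n^{-1/8})$ to the root mean squared error. Since $6400\,\Gamma\ge8$, the claim follows. ∎

### B.3 Realizing Polynomials as Decision Processes

Take two actions, with $\pi(1\mid s)=1$ and $\beta(1\mid s)=1/C$ at every state. Put $\chi=C-1\ge C/2$ and $y_t=\xi_t/\chi\in[-1,1]$. Under $\beta$, the $y_t$ are independent with mean $0$ and variance $1/\chi$. Under $\pi$, they equal $1$. For $\deg p\le T$, define
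$$
\langle p\rangle_T^2:=\mathbb E_\beta\big[p^{[T]}(y_1,\dots,y_T)^2\big]=\sum_i\frac{p_i^2}{\binom Ti\chi^i}.
$$
Call $p$ *realizable for $(d,\rho)$ at lag $T$* if some integer $m$ satisfies
$$
\deg p\le m\le dT\qquad\text{and}\qquad\|p\|_m\le\tfrac12\rho\,e^{-2\rho T}.
$$

**Lemma B.2.** Fix $n$ and $T$. Suppose $\hat J_n$ has root mean squared error at most $R$ on a union of classes $\mathcal M(d,\rho)$. Below, "realizable" means realizable at lag $T$ for one of those classes.

**(a)** If $p$ and $q$ are realizable and $\langle p-q\rangle_T\le1/n$, then $|p(1)-q(1)|\le4R$.

**(b)** If $\hat J_n$ is linear and $p$ is a sum of $M$ realizable polynomials, then $|p(1)|\le\sqrt2R\,(2M+\sqrt n\langle p\rangle_T)$.

*Proof.* **The latent chain.** Let $p$ be realizable for $(d,\rho)$ with integer $m$. The states are an idle state $\bot$ and the words of length at most $T$ over $\{0,1,*\}$. The chain starts at $\bot$. From every state, it resets to the empty word with probability $\rho$. Otherwise:

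- a word shorter than $T$ is extended by the current action with probability $d$, and by $*$ with probability $1-d$;
- every other state moves to $\bot$.

This instance belongs to $\mathcal M(d,\rho)$.

Call a word *active* if it has length $T$ and records at least $m$ actions. The stationary probability of being active is
$$
w=\rho(1-\rho)^T\Pr(\mathrm{Bin}(T,d)\ge m)\ge\tfrac12\rho e^{-2\rho T},
$$
because a binomial median is at least $\lfloor dT\rfloor$. Rewards are signs, conditionally independent given the states, with mean zero at inactive states. At an active word, the mean is $1/w$ times the average of $p^{[m]}$ over $m$-subsets of the recorded $y$-values. Realizability ensures that this lies in $[-1,1]$. The target value is $J=p(1)$.

**The law of actions and rewards.** Let $X_t$ be the mean reward at the state occupied at time $t$, and let $a$ denote all actions. Then $f_t:=\mathbb E[X_t\mid a]$ equals $p^{[T]}(y_{t-T},\dots,y_{t-1})$ for $t>T$, and equals zero otherwise.

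Call a set of times *sparse* if its gaps exceed $T$. If $I$ is not sparse, then $\prod_{t\in I}X_t=0$. If $I$ is sparse, its factors depend on disjoint transition coins. Given $a$, the rewards thus have the following density with respect to uniform signs:
$$
L=\mathbb E\Big[\prod_t(1+r_tX_t)\,\Big|\,a\Big]=\sum_{I\text{ sparse}}\ \prod_{t\in I}r_tf_t .
$$
Here the signs $r_t$ are held fixed inside the expectation. This density depends on $p$ and $T$, but not on $(d,\rho)$.

Let $L'$ and $f'_t$ correspond to $q$. Telescoping each product gives
$$
L-L'=\sum_tr_t(f_t-f'_t)\,L_{<t-T}\,L'_{>t+T},
$$
where a subscript restricts the sum over $I$ to the indicated times. The restricted sums are marginal densities of disjoint sets of rewards. Their product is therefore nonnegative with mean one. It follows that the total variation distance between the two laws of $(a,r)$ is at most $\frac n2\langle p-q\rangle_T$.

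**Concealing the states.** Attach to the state an index drawn independently and uniformly from $\{1,\dots,n^2\}$ at every step. Rename the resulting states by a uniformly random bijection onto an initial segment of the integers. Every renaming preserves the class and the value. All instances with lag $T$ have the same state space.

With probability at least $\frac12$, the indices are distinct. This event is independent of the latent states, actions, and rewards. Given it, the observed names form a uniform injective sequence independent of $(a,r)$. Average $\hat J_n$ over such names and over its own randomness. By Jensen's inequality, the result $\tilde J(a,r)$ has root mean squared error at most $R'=\sqrt2R$ on each latent instance. It is linear if $\hat J_n$ is.

**Part (a).** The two laws have total variation distance at most $\frac12$. Le Cam's two-point bound gives $R'^2\ge\frac14(p(1)-q(1))^2\cdot\frac12$.

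**Part (b).** Write $\tilde J=W(a)+\sum_tW_t(a)r_t$. The zero polynomial gives independent uniform rewards, so $\mathbb EW^2+\sum_t\mathbb EW_t^2\le R'^2$. On each of the $M$ instances the bias is at most $R'$, so its value differs from its $\sum_t\mathbb E[W_tf_t]$ by at most $2R'$. Both the value and $f_t$ are linear in the polynomial. Sum the $M$ relations and apply Cauchy–Schwarz. ∎

### B.4 Proof of Theorem 4.1(i)

**One class.** Take $T=\lceil5N/(d\ell)\rceil$, $j=\lfloor dT/2\rfloor$, and $p=\frac12\rho e^{-2\rho T}\theta^j$. This is realizable with $m=j$. For large $n$,
$$
\langle p\rangle_T^2\le\big(j/(T\chi)\big)^j\le e^{-j\ell}\le n^{-2}.
$$
Lemma B.2(a) with $q=0$ gives $R\ge n^{-10/(\mu\ell)-o(1)}$. Thus
$$
\alpha(\hat J,\mathcal M(d,\rho))\ge\mu\ell/10.\tag{4}
$$

**Reduction for two classes.** Set $x=\rho_1/d_2$ and $\eta=e^{-2-5x}$. The third term of $\Phi_{20}$ is $e^8(d_1/\rho_2)\ell_1\eta^4$. If $d_2>d_1\eta^2$, then $(d_1/\rho_2)\eta^4\le\mu_2$. If $\mu_1\eta^2<20$, then $(d_1/\rho_2)\eta^4=\mu_1\mu_2x\eta^4\le20x\eta^2\mu_2\le\mu_2$. In both situations (4) suffices, since $\ell_1\le\ell_2$.

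We may therefore assume $d_2\le d_1\eta^2$ and $\mu_1\eta^2\ge20$. Put
$$
T=\Big\lceil\frac{300N}{d_1\ell_1\eta^4}\Big\rceil,\qquad
j=\Big\lfloor\frac{d_2T}2\Big\rfloor,\qquad
m=\Big\lfloor\frac{d_1T}2\Big\rfloor,\qquad
k=\Big\lfloor\frac{m\eta^4}{64}\Big\rfloor.
$$
For large $n$ we have $j\le2m\eta^2$. We construct a polynomial in class 1 that imitates a multiple of $\theta^j$ in class 2.

**The monomial is small on balanced inputs.** Let $g=(\theta^j)^{[m]}$, and let $y\in\{\pm1\}^m$ have coordinate average $|\bar y|\le\eta$. On the circle $|z|=j/(m\eta)$,
$$
\Big|\prod_i(1+zy_i)\Big|\le\exp\big(m\eta|z|+m|z|^2/2\big)\le e^{2j}.
$$
Cauchy's estimate for $e_j(y)$ and $\binom mj\ge(m/j)^j$ give $|g(y)|\le(e^2\eta)^j=e^{-5xj}$.

**Removing the unbalanced inputs.** Let $h=g\,\mathbf 1\{|\bar y|>\eta\}$. Split its Fourier expansion on the uniform cube by degree as $h=h_{\le k}+h_{>k}$. By Hoeffding's inequality, every Fourier coefficient of $h$ is at most $2e^{-m\eta^2/2}$ in absolute value. The entropy bound gives $\sum_{i\le k}\binom mi\le e^{2\sqrt{km}}\le e^{m\eta^2/4}$. Thus $|h_{\le k}|\le2e^{-m\eta^2/4}$.

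Define $q$ by $q^{[m]}=g-h_{>k}=(g-h)+h_{\le k}$. Then
$$
\|q\|_m\le e^{-5xj}+2e^{-m\eta^2/4}=O(e^{-2.5\rho_1T}).
$$
Let $\lambda=\frac12\rho_2e^{-2\rho_2T}$. For large $n$, $\lambda q$ is realizable for $(d_1,\rho_1)$, and $\lambda\theta^j$ is realizable for $(d_2,\rho_2)$. Their values at $1$ differ by at least $\lambda/2$.

**Indistinguishability.** The polynomial $D=\theta^j-q$ has polar form $h_{>k}$. Hence $D_i=0$ for $i\le k$, and Parseval's identity gives $\sum_iD_i^2/\binom mi\le1$. Since $\binom mi/\binom Ti\le(m/T)^i$,
$$
\langle D\rangle_T^2\le\big(m/(T\chi)\big)^{k+1}\le e^{-(k+1)\ell_1}\le n^{-2}
$$
for large $n$. Lemma B.2(a) gives $R\ge\lambda/8$ on the union of the two classes. One of the two exponents is therefore at least $d_1\ell_1\eta^4/(600\rho_2)$. Together with (4), this proves the claim. ∎

### B.5 Proofs of Theorem 4.2(i)–(ii) and Corollary 4.3

**One rate known.** The lower bound is (4). If all pairs share the same $d$, or the same $\rho$, the third term of (1) is at most the larger of the first two. Apply Theorem 4.1(ii) with $\Gamma=\mu\ell$ and dyadic values of the unknown rate. Rounding $d$ up or $\rho$ down enlarges the class and at most doubles $\mu\ell$.

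**Neither rate known.** With $x=\rho_1/d_2$, the third term of $\Phi_{1/150}$ equals
$$
\mu_1\mu_2\ell_1\,xe^{-x/150}\le56\max\{\mu_1^2\ell_1,\ \mu_2^2\ell_2\},
$$
where we used $\ell_1\le\ell_2$. The default profile thus satisfies the hypothesis of Theorem 4.1(ii). Rounding extends the bound to all rate pairs. Finitely many dyadic classes, each with ratio at most $4\mu$ and $\ell\le\ell_0$, cover $\mathcal U(\mu,\rho_0)$. This gives the upper bound.

For the lower bound, apply Theorem 4.1(i) to $(\mu^2\rho_0,\mu\rho_0)$ and $(\mu\rho_0,\rho_0)$. Here $x=1$, $d_1/\rho_2=\mu^2$, and $\ell_1\ge\frac23\ell_0$.

**The corollary.** Apply Theorem 4.1(i) to $(1,d)$ and $(d,\rho)$. One of the two exponents is at least a universal multiple of $(\log C)/\rho$. The first is at most $B(\log C)/d$, which is smaller when $d/\rho\ge c'B$ and $c'$ is large enough. ∎

### B.6 Upper Bound for Linear Estimators

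**A common domain of boundedness.** We first show that, on $\mathcal U(\mu,\rho_0)$,
$$
|F_T(\theta)|\le3\quad\text{whenever}\quad\varepsilon:=|\theta|+|1-\theta|-1\le\frac1{200\mu}.\tag{5}
$$
Fix an instance in $\mathcal M(d,\rho)$ with $d/\rho\le\mu$. By Lemma 3.2 we may assume $\theta\ne0,1$. Write
$$
P_\theta=(P^\beta\wedge P^\pi)+\theta\Delta_++(1-\theta)\Delta_-,
$$
where $\Delta_\pm$ are the entrywise positive and negative parts of $\Delta$. They have equal row sums, each at most $d$.

Set $\theta_0=|\theta|/(1+\varepsilon)\in(0,1)$. Simulate $P_{\theta_0}$ from its three components, assigning them the weights $1$, $\theta/\theta_0$, and $(1-\theta)/(1-\theta_0)$. The weighted chain represents $P_\theta$. Each weight has conditional mean $1$ and conditional second absolute moment at most $1+3d\varepsilon$.

For $l\le\lceil1/\rho\rceil$, the product $W$ of $l$ weights thus satisfies $\mathbb EW=1$ and $\mathbb E|W-1|\le\sqrt{e^{0.03}-1}<0.175$. By (2),
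$$
\mathrm{osc}(P_\theta^lf)\le\big((1-\rho)^l+0.35\big)\,\mathrm{osc}(f).
$$
The factor is below $1$ when $l=\lceil1/\rho\rceil$, and at most $1.35$ otherwise. Splitting $T$ into blocks and using (2) once more proves (5).

**The estimator.** On the unit disc, let
$$
\phi(z)=\sin^2\Big(\frac{\operatorname{artanh}z}{20\sqrt\mu}\Big).
$$
We have $|\operatorname{Im}\operatorname{artanh}z|<0.8$ and $|\sin w|^2+|\cos w|^2=\cosh(2\operatorname{Im}w)$. Hence $\phi$ maps into the region in (5). Also $\phi(0)=0$, and $\phi(z_0)=1$ for some $0<z_0\le\tanh(32\sqrt\mu)\le1-e^{-64\sqrt\mu}$.

Let $S=\sum_{T\le N/\rho_0}F_T$, and define $\hat S$ from the $\hat F_T$ in the same way. Put $k=\lfloor N/(8\ell_0)\rfloor$. Estimate $J$ by $\hat J_0$ plus the first $k$ terms of the Taylor series of $\hat S\circ\phi$, evaluated at $z_0$. This estimator is linear.

**Its error.** The omitted lags contribute $O(1/n)$. By (5), the Taylor remainder of $S\circ\phi$ is $O(Nz_0^k)$. Let $u=\frac14\sqrt{\rho_0/C}$, so that $u\le u_T$ for all included lags. Schwarz's lemma gives $|\phi(z)|\le u$ for $|z|\le u/2$. By Cauchy's estimate, the sampling error of the Taylor polynomial is at most
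$$
(2/u)^kN^2\,\mathrm{Err}\le n^{1/4}N^2\,\mathrm{Err}
$$
for large $n$, since $2/u\le e^{2\ell_0}$. Its root mean square is $O(N^4n^{-1/8})$. The exponent is therefore at most $8e^{64\sqrt\mu}\ell_0$. ∎

### B.7 Lower Bound for Linear Estimators

For $\mu<9$ the bound follows from Theorem 4.2(ii), so assume $\mu\ge9$. Set
$$
T=\lceil N/\sqrt{\rho_0}\rceil,\quad
k=\lceil8N/\ell_0\rceil,\quad
M=\lceil N\sqrt\mu\rceil,\quad
\zeta=\frac3{\sqrt\mu},\quad
\lambda=\frac{\rho_0e^{-2\rho_0T}}{4(T+1)}.
$$

**A function that is flat at zero.** Let $G(\theta)=\tanh^k(\sqrt\mu\,\theta/5)$. On $E_\zeta$, the argument of $\tanh$ has imaginary part at most $\sqrt\mu\sinh(\zeta)/5<3/4$ in absolute value. Hence $G$ is analytic there with $|G|\le1$, and its Chebyshev coefficients satisfy $|c_j|\le2e^{-j\zeta}$. Define
$$
p=\lambda\sum_{j<M}c_j\,\mathrm{Ch}_j .
$$

**Each term is realizable at its own time scale.** For $j<M$, put
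$$
\rho^{(j)}=\rho_0+\frac j{\sqrt\mu\,T},\qquad d^{(j)}=\mu\rho^{(j)},\qquad m_j=\lfloor d^{(j)}T\rfloor.
$$
Since $d^{(j)}\le\mu\rho_0+\mu\sqrt{\rho_0}\le1$, these pairs define classes inside $\mathcal U(\mu,\rho_0)$. For large $n$, we have $\max\{1,j\sqrt\mu\}\le m_j\le T$. Lemma A.2 gives
$$
\|\lambda c_j\mathrm{Ch}_j\|_{m_j}\le2\lambda(T+1)e^{-2j/\sqrt\mu}\le\tfrac12\rho^{(j)}e^{-2\rho^{(j)}T}.
$$
Thus $p$ is a sum of $M$ realizable polynomials.

**The sum has small norm.** The disc $|\theta|\le\zeta/2$ lies in $E_{\zeta/2}$. On it, $|p-\lambda G|=O(e^{-M\zeta/2})=O(n^{-3/2})$. Since $G$ vanishes to order $k$ at zero, Cauchy's estimate shows that $|p_i|(\zeta/2)^i$ is $O(n^{-3/2})$ for $i<k$ and $O(1)$ for all $i$, uniformly in $i$.

For $i<M$, we have $\binom Ti\chi^i\ge(T\chi/M)^i$. For large $n$,
$$
\frac{(2/\zeta)^2M}{T\chi}\le\frac{\mu^{3/2}\sqrt{\rho_0}}C\le e^{-\ell_0/4}.
$$
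Therefore $\langle p\rangle_T^2=O(n^{-3}+e^{-k\ell_0/4})=O(n^{-2})$.

**The sum has large value.** For $s\ge0.6$, $-\log\tanh s\le2.1e^{-2s}$. Hence
$$
G(1)\ge n^{-17e^{-0.4\sqrt\mu}/\ell_0-o(1)}.
$$
Since $\ell_0\ge6\log9$, this dominates the $O(n^{-3})$ tail of the Chebyshev series at $1$. Also $\lambda=n^{-2\sqrt{\rho_0}-o(1)}$. The assumption $\ell_0\sqrt{\rho_0}\le e^{-\sqrt\mu}$ now gives
$$
p(1)\ge n^{-19e^{-0.4\sqrt\mu}/\ell_0-o(1)}.
$$
By Lemma B.2(b), every linear estimator has worst-case root mean squared error at least $p(1)/O(N)$. Its exponent is therefore at least $e^{0.4\sqrt\mu}\ell_0/19$, which completes the proof of Theorem 4.2. ∎
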